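# Sharp limits on the inertial parameter of a Bregman subgradient extragradient method in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Xie and Li (2023) proved strong convergence of an anchored inertial subgradient extragradient method for Lipschitz pseudomonotone variational inequalities, using the Bregman distance of a strongly convex function $f$. Their inertial parameter $\theta$ lies in $(0,\frac12)$. We determine how far this range can be enlarged under their hypotheses. Suppose that the anchoring weights are nonincreasing and that $\nabla f$ is $\nu$-Hölder continuous, with constant $O(R^{1-\nu})$ on balls of large radius $R$. Then the set of $\theta$ for which the iterates always converge to the Bregman projection of the anchor is exactly $[0,1]$ if $\nu<\frac12$, $(-\infty,1]$ if $\frac12\le\nu<1$, and $\mathbb R$ if $\nu=1$. Negative $\theta$ is the usual forward inertia. For every $\theta<0$ and $\nu<\frac12$ we construct a function $f$ and a smooth convex minimization problem on a half-space of $\mathbb R^4$ for which the iterates have no limit. For $f=\frac12\|\cdot\|^2$ on $L_p$ spaces, $1<p<2$, the exact range is $(-\infty,1]$.

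**Keywords** Bregman distance · Counterexample · Hölder continuity · Inertial method · Subgradient extragradient method · Variational inequality

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real reflexive Banach space $\mathscr B$, and let $\mathscr F:\mathscr B\to\mathscr B^*$. We consider the variational inequality
$$\text{find } z\in\mathcal C\ \text{ such that }\ \langle\mathscr Fz,y-z\rangle\ge0\quad\forall y\in\mathcal C,$$
and write $\mathcal S$ for its set of solutions.

The extragradient method of Korpelevich (1976) solves monotone Lipschitz problems with two projections onto $\mathcal C$ per step. Censor et al. (2011) replaced the second one by a projection onto a half-space. Kraikaew and Saejung (2014) added the anchoring step of Halpern (1967), with weights $\alpha_i$, and obtained strong convergence in Hilbert spaces to the solution nearest to the anchor.

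Inertial methods start each step from an extrapolated point $w_i+\lambda_i(w_i-w_{i-1})$; see Alvarez and Attouch (2001), Maingé (2007) and Thong and Hieu (2018). In anchored methods it is customary to cap the weight so that $\lambda_i\|w_i-w_{i-1}\|=o(\alpha_i)$. In a Hilbert space the anchor then absorbs the inertial term, whatever its sign.

Inertia has also been used with Bregman distances, for instance by Reich et al. (2021). Wu et al. (2023) studied an anchored Bregman subgradient extragradient method with two step sizes, in which each step starts from
$$x_i=\nabla f^*\big(\nabla f(w_i)+\theta_i(\nabla f(w_{i-1})-\nabla f(w_i))\big),\qquad \theta_i=\min\Big\{\theta,\frac{\epsilon_i}{\|w_i-w_{i-1}\|}\Big\}.$$
Here $\epsilon_i=o(\alpha_i)$ and $\theta\in(0,\frac12)$. They obtained strong convergence to the Bregman projection of $w_1$ onto $\mathcal S$.

This rule has two notable features. First, it moves *backward*, toward $w_{i-1}$, so ordinary inertia corresponds to $\theta<0$. Second, the cap measures a difference of iterates, whereas the inertial term is a difference of gradients. The norms of these two differences are identified in the display preceding formula (34) of Wu et al. (2023). If they were comparable, every real $\theta$ would be allowed. In general they are not, and it is natural to ask which values of $\theta$ are really allowed. The experiments in that paper already use $\theta=0.5$ and $\theta=0.63$.

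We answer this question under the hypotheses (C1)–(C3) of Wu et al. (2023), which are recalled in Sect. 3. The answer depends on the exponent $\nu\in(0,1]$ in the condition
$$\|\nabla f(x)-\nabla f(y)\|\le K\|x-y\|^\nu(1+\|x\|+\|y\|)^{1-\nu}\quad\forall x,y\in\mathscr B.\tag{H$_\nu$}$$

- The sign of the inertial term cannot be reversed in general. For every $\theta<0$, however close to zero, and every $\nu<\frac12$, the iterates can fail to converge in $\mathbb R^4$. With summable $\epsilon_i$ they can converge to the wrong solution in $\mathbb R^3$ (Theorem 2).
- The exponent $\frac12$ is sharp. If $\nu\ge\frac12$, every $\theta<0$ is allowed, although the cap does not make the inertial term $o(\alpha_i)$. The same holds for $f=\frac12\|\cdot\|^2$ on $L_p$ for all $1<p<2$ (Theorem 1).
- The interval $(0,\frac12)$ extends to $[0,1)$ without any Hölder condition, and to $[0,1]$ if $\{\alpha_i\}$ is nonincreasing. For $\theta>1$ the limit can be wrong already in the $\ell_p$ plane, $1<p<2$ (Theorems 1 and 3).

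The standard perturbation argument covers $\theta<0$ under this cap only when $\nabla f$ is Lipschitz. To our knowledge, neither the threshold $\frac12$ nor the counterexamples were known.

Several of our tools have precedents. Recursions for the positive part of an increment go back to Alvarez and Attouch (2001). Mukkamala et al. (2020) control Bregman inertia by comparing the extrapolation with the preceding step, as we do in $L_p$. Hard instances were built by convex interpolation in Taylor et al. (2017), and from nearly nonsmooth Bregman kernels in Dragomir et al. (2022).

## 2 Preliminaries

Let $f:\mathscr B\to\mathbb R$ be a $\beta$-strongly convex Legendre function with conjugate $f^*$. Then $\nabla f^*=(\nabla f)^{-1}$ is $\beta^{-1}$-Lipschitz. If $f$ is bounded and uniformly Fréchet differentiable on bounded sets, then $\nabla f$ is bounded and uniformly continuous on bounded sets (Reich and Sabach 2009).

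The Bregman distance $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies
$$\tfrac\beta2\|x-y\|^2\le\mathcal D_f(x,y)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\tfrac1\beta\|\nabla f(x)-\nabla f(y)\|^2,\tag{1}$$
$$\mathcal D_f(z,x)=\mathcal D_f(z,w)+\mathcal D_f(w,x)+\langle\nabla f(x)-\nabla f(w),w-z\rangle.\tag{2}$$
If $\nabla f(w)=\alpha\nabla f(u)+(1-\alpha)\nabla f(s)$ with $\alpha\in[0,1]$, then
$$\mathcal D_f(z,w)\le\alpha\mathcal D_f(z,u)+(1-\alpha)\mathcal D_f(z,s),\tag{3}$$
$$\mathcal D_f(z,w)\le(1-\alpha)\mathcal D_f(z,s)+\alpha\langle\nabla f(u)-\nabla f(z),w-z\rangle.\tag{4}$$
The Bregman projection $t=\mathrm{Proj}^f_{\mathcal C}(x)$ is characterized by
$$t\in\mathcal C,\qquad\langle\nabla f(x)-\nabla f(t),y-t\rangle\le0\quad\forall y\in\mathcal C.\tag{5}$$
For these facts see Wu et al. (2023, Sect. 2 and formula (29)).

We write $r_+=\max\{r,0\}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

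**Lemma 1** (Azagra and Mudarra 2017; Azagra et al. 2018) *Let $E$ be a nonempty subset of a Euclidean space, let $M>0$, and let a value $\varphi(x)$ and a vector $G(x)$ be given for each $x\in E$. There is a convex function on the whole space with $M$-Lipschitz gradient, whose value and gradient on $E$ are $\varphi$ and $G$, if and only if*
$$\varphi(x)\ge\varphi(y)+\langle G(y),x-y\rangle+\frac1{2M}\|G(x)-G(y)\|^2\quad\forall x,y\in E.$$

## 3 Main results

We use the hypotheses of Wu et al. (2023).

**(C1)** $\mathcal C$ is a nonempty closed convex subset of a real reflexive Banach space $\mathscr B$. The function $f:\mathscr B\to\mathbb R$ is Legendre, strongly coercive and $\beta$-strongly convex. It is bounded and uniformly Fréchet differentiable on bounded sets.

**(C2)** $\mathcal S\neq\emptyset$, and $\mathscr F$ is $L$-Lipschitz and pseudomonotone on $\mathscr B$, that is, $\langle\mathscr Fx,y-x\rangle\ge0$ implies $\langle\mathscr Fy,y-x\rangle\ge0$. Moreover, $\|\mathscr Fz\|\le\liminf\|\mathscr Fz_i\|$ whenever $z_i\in\mathcal C$ and $z_i\rightharpoonup z$.

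**(C3)** $\alpha_i\in(0,1)$, $\alpha_i\to0$, $\sum\alpha_i=\infty$, $\epsilon_i>0$ and $\epsilon_i/\alpha_i\to0$.

The following is their Algorithm 3, with $\theta$ allowed to be any real number.

---

**Algorithm 1**

**Initialization:** Choose $\theta\in\mathbb R$, $0<\xi\le\tau<\beta/L$ and $w_0,w_1\in\mathscr B$. For $i\ge1$ perform the following steps.

**Step 1.** Put $\theta_i=\operatorname{sgn}(\theta)\min\{|\theta|,\epsilon_i/\|w_i-w_{i-1}\|\}$, with $\theta_i=\theta$ if $w_i=w_{i-1}$, and
$$x_i=\nabla f^*\big(\nabla f(w_i)+\theta_i(\nabla f(w_{i-1})-\nabla f(w_i))\big),\qquad t_i=\mathrm{Proj}^f_{\mathcal C}\big(\nabla f^*(\nabla f(x_i)-\tau\mathscr Fx_i)\big).$$

**Step 2.** With $T_i=\{x:\langle\nabla f(x_i)-\tau\mathscr Fx_i-\nabla f(t_i),x-t_i\rangle\le0\}$, put
$$s_i=\mathrm{Proj}^f_{T_i}\big(\nabla f^*(\nabla f(x_i)-\xi\mathscr Ft_i)\big).$$

**Step 3.** Put $w_{i+1}=\nabla f^*\big(\alpha_i\nabla f(w_1)+(1-\alpha_i)\nabla f(s_i)\big)$.

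---

**Remark 1** The original algorithm stops if $t_i=x_i$ or $\mathscr Ft_i=0$. We study the infinite sequence, and this test is never met in our counterexamples. The set $\mathcal S$ is closed and convex. Throughout, we write
$$w^*=\mathrm{Proj}^f_{\mathcal S}(w_1),\qquad d_i=\mathcal D_f(w^*,w_i).$$

The first lemma collects the standard estimates, which do not depend on how $x_i$ is chosen.

**Lemma 2** *Assume (C1)–(C3). Then*
$$d_{i+1}\le\alpha_id_1+(1-\alpha_i)\mathcal D_f(w^*,x_i).\tag{6}$$
*If $\{w_i\}$ is bounded, then also*
$$d_{i+1}\le(1-\alpha_i)\mathcal D_f(w^*,x_i)+o(\alpha_i).\tag{7}$$

*Proof* Lemma 12 of Wu et al. (2023), whose proof applies to an arbitrary point $x_i$, gives together with (1)
$$\mathcal D_f(w^*,s_i)\le\mathcal D_f(w^*,x_i)-r_i,\qquad r_i:=\frac{\xi(\beta-\tau L)}{2\tau}\big(\|x_i-t_i\|^2+\|s_i-t_i\|^2\big).$$
Now (6) follows from (3).

Let $\{w_i\}$ be bounded. Then $\{x_i\}$, $\{s_i\}$ and $\{t_i\}$ are bounded. If (7) fails, then by (4) there is $\eta>0$ such that, along a subsequence,
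$$\alpha_i\langle\nabla f(w_1)-\nabla f(w^*),w_{i+1}-w^*\rangle-(1-\alpha_i)r_i\ge\eta\alpha_i.\tag{8}$$
Along this subsequence $r_i\to0$. Also $\|w_{i+1}-s_i\|\le K\alpha_i$. We may therefore assume that $t_i$ and $w_{i+1}$ converge weakly to the same point $z\in\mathcal C$.

We claim that $z\in\mathcal S$. This is clear if $\mathscr Fz=0$. Otherwise (C2) gives $\liminf\|\mathscr Ft_i\|>0$. Fix $y\in\mathcal C$. By (5),
$$\tau\langle\mathscr Ft_i,y-t_i\rangle\ge\langle\nabla f(x_i)-\nabla f(t_i)-\tau(\mathscr Fx_i-\mathscr Ft_i),y-t_i\rangle\to0.$$
Hence there are $y_i\to y$ with $\langle\mathscr Ft_i,y_i-t_i\rangle\ge0$. Pseudomonotonicity gives $\langle\mathscr Fy_i,y_i-t_i\rangle\ge0$, so $\langle\mathscr Fy,y-z\rangle\ge0$. Replacing $y$ by $z+s(y-z)$ and letting $s\downarrow0$ proves the claim.

Now (8) gives $\langle\nabla f(w_1)-\nabla f(w^*),z-w^*\rangle\ge\eta$, which contradicts (5) for the projection onto $\mathcal S$. □

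**Lemma 3** *Let $1<p<2$, $\mathscr B=L_p$ and $f=\frac12\|\cdot\|^2$. Then $f$ satisfies (C1) and (H$_{p-1}$). For every $\Lambda>0$ there is $K$ such that, if $0\le\lambda\le\Lambda$ and $\nabla f(x)=\nabla f(w)+\lambda(\nabla f(w)-\nabla f(w'))$, then*
$$\mathcal D_f(w,x)\le K\lambda^2\langle\nabla f(w)-\nabla f(w'),w-w'\rangle.$$

*Proof* The first assertion is classical (see Xu and Roach 1991), and it also follows from the computation below. Let $q=p/(p-1)$, $u=\nabla f(w)$, $g=\nabla f(w)-\nabla f(w')\neq0$ and $\varphi(s)=\frac12\|u+sg\|_q^2$. Where $y=u+sg\ne0$,
$$\varphi''(s)=(q-1)I(s)-(q-2)\|y\|^{2-2q}\Big(\int|y|^{q-2}yg\Big)^2,\qquad I(s):=\|y\|^{2-q}\int|y|^{q-2}g^2.$$
The Cauchy–Schwarz and Hölder inequalities give
$$I\le\varphi''\le(q-1)I\le(q-1)\|g\|^2.$$
In particular, $f$ is $(p-1)$-strongly convex.

Put $W=(\|u\|+\|g\|)^{2-q}\int(|u|+|g|)^{q-2}g^2$. By homogeneity and compactness, $\int_{-1}^0|a+sb|^{q-2}ds\ge c(|a|+|b|)^{q-2}$ for all real $a,b$. Therefore
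$$\langle g,w-w'\rangle=\int_{-1}^0\varphi''\ge cW\ge c(\|u\|+\|g\|)^{2-q}\|g\|^q.$$
This implies (H$_{p-1}$), and hence the remaining parts of (C1).

Let $0\le s\le\Lambda$. If $\|u\|\ge2\Lambda\|g\|$, then $\|u+sg\|\ge c(\|u\|+\|g\|)$, so $I(s)\le KW$. Otherwise $I(s)\le\|g\|^2\le KW$. Thus
$$\mathcal D_f(w,x)=\varphi(\lambda)-\varphi(0)-\lambda\varphi'(0)\le K\lambda^2W.\qquad\square$$

**Theorem 1** *Assume (C1)–(C3). The sequence $\{w_i\}$ of Algorithm 1 converges strongly to $w^*$ in each of the following cases:*

(a) *$0\le\theta<1$, or $\theta=1$ and $\sum\min\{\alpha_i,\alpha_{i+1}\}=\infty$;*

(b) *$\theta<0$, (H$_\nu$) holds and $\epsilon_i^{2\nu}=o(\alpha_i)$;*

(c) *$\theta<0$, $\mathscr B=L_p$ with $1<p<2$, and $f=\frac12\|\cdot\|^2$;*

(d) *$\theta\in\mathbb R$, (H$_\nu$) holds and $\epsilon_i^{\nu}=o(\alpha_i)$.*

Case (a) contains the theorem of Wu et al. (2023). Case (d) is what the usual perturbation argument gives.

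*Proof* **Case (a).** By (3), $\mathcal D_f(w^*,x_i)\le(1-\theta_i)d_i+\theta_id_{i-1}$. Hence (6) gives $d_i\le\max\{d_0,d_1\}$, and (7) applies.

Fix $\eta>0$, and put $b_i=(d_i-\eta)_+$ and $m_i=\max\{b_i,b_{i-1}\}$. For large $i$,
$$b_{i+1}\le(1-\alpha_i)\big((1-\theta_i)b_i+\theta_ib_{i-1}\big).$$
Thus $m_i$ is eventually nonincreasing, and
$$b_{i+1}\le(1-\alpha_i)m_i,\qquad b_{i+2}\le(1-\alpha_{i+1})\big(1-(1-\theta)\alpha_i\big)m_i.$$
It follows that $m_{i+2}\le(1-\gamma_i)m_i$, where $\gamma_i=\max\{(1-\theta)\alpha_i,\min\{\alpha_i,\alpha_{i+1}\}\}$. The series $\sum\gamma_i$ diverges over the even or over the odd indices, so $m_i\to0$. Since $\eta$ is arbitrary, $d_i\to0$.

**Cases (b)–(d).** Put $\Delta_i=d_i-d_{i-1}$.

*Step 1: the effect of inertia.* We show that
$$d_{i+1}\le d_i+o(1)(1+d_i),\tag{9}$$
$$\mathcal D_f(w^*,x_i)\le d_i+|\theta_i|(\Delta_i)_++o(\alpha_i)(1+d_i).\tag{10}$$
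Let $\rho_i=\|w_i-w_{i-1}\|$, $N_i=1+\|w_i\|$ and $e_i=\nabla f(x_i)-\nabla f(w_i)$. In case (c) take $\nu=p-1$. By (1) and (H$_\nu$),
$$cN_i^2\le1+d_i\le KN_i^2.$$
Since $|\theta_i|\le|\theta|$ and $|\theta_i|\rho_i\le\epsilon_i$, condition (H$_\nu$) gives
$$\|e_i\|\le K\epsilon_i\ \text{ if }\rho_i\ge N_i,\qquad\|e_i\|\le K\epsilon_i^\nu N_i\ \text{ if }\rho_i<N_i.$$
By (1) and (2),
$$\mathcal D_f(w^*,x_i)\le d_i+K\|e_i\|N_i+\|e_i\|^2/\beta.$$
With (6), this proves (9). It also proves (10) in case (d), and whenever $\rho_i\ge N_i$.

Now let $\theta<0$ and $\rho_i<N_i$. Applying (2) with $x=x_i$ and with $x=w_{i-1}$ gives
$$\mathcal D_f(w^*,x_i)=d_i+|\theta_i|\Delta_i+|\theta_i|\mathcal D_f(w_i,w_{i-1})+\mathcal D_f(w_i,x_i).$$
The third term is at most
$$|\theta_i|\rho_i\|\nabla f(w_i)-\nabla f(w_{i-1})\|\le K\epsilon_iN_i.$$
In case (b) the last term is at most $K\epsilon_i^{2\nu}N_i^2$, by (1). In case (c) it is at most $K\epsilon_iN_i$, by Lemma 3. This proves (10).

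*Step 2: an increasing run covers little distance.* Suppose that $\eta,\kappa>0$ and $i_1$ satisfy
$$\Delta_{i+1}\le|\theta_i|(\Delta_i)_+-\kappa\alpha_i(1+d_i)\quad\text{whenever } i\ge i_1\text{ and }d_i\ge\eta.\tag{11}$$
Let $n>i_1$, $\Delta_n>0$ and $d_{n-1}\ge\eta$. Let $j\ge i_1$ be the least index such that $d_j,\dots,d_{n-1}\ge\eta$. Backward induction in (11) gives $|\theta_i|\Delta_i>\kappa\alpha_i(1+d_i)$ for $j\le i<n$. For these $i$,
$$\rho_i\le\frac{\epsilon_i}{|\theta_i|}\le\frac{\epsilon_i}{\kappa\alpha_i}\,\frac{\Delta_i}{1+d_i}\le\frac{\epsilon_i}{\kappa\alpha_i}\log\frac{1+d_i}{1+d_{i-1}}.$$
Summing, we obtain
$$\|w_{n-1}-w_{j-1}\|\le\frac1\kappa\Big(\sup_{i\ge j}\frac{\epsilon_i}{\alpha_i}\Big)\log(1+d_{n-1}),\tag{12}$$
where $j=i_1$ or $d_{j-1}<\eta$.

*Step 3: boundedness.* By (6) and (10), condition (11) holds with $\eta=2d_1+1$ and $\kappa=\frac14$. The points $w_{j-1}$ in (12) lie in a fixed bounded set. Hence
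$$\sqrt{1+d_{n-1}}\le K\big(1+\log(1+d_{n-1})\big).$$
So $d_{n-1}$ is bounded over all $n$ with $\Delta_n>0$. By (9), $d_n$ is bounded over the same indices. Therefore $\{d_i\}$ is bounded.

*Step 4: convergence.* By (7) and (10), condition (11) now holds for every $\eta>0$, with $\kappa=\eta/(2+2\eta)$ and a suitable $i_1$.

Suppose that $d_i\ge\eta$ for all large $i$. If $\Delta_i\le0$ for one such $i\ge i_1$, then $\Delta_{j+1}\le-\kappa\alpha_j$ for all $j\ge i$. Otherwise $|\theta|\Delta_i\ge\kappa\alpha_i$ for all large $i$. Both alternatives contradict boundedness, because $\sum\alpha_i=\infty$. Hence $d_i<\eta$ infinitely often.

Consequently, in (12) we have $j\to\infty$ as $n\to\infty$, and eventually $d_{j-1}<\eta$. The right side of (12) tends to zero, and $\mathcal D_f(w^*,\cdot)$ is uniformly continuous on bounded sets. Using also (9), we get $d_n\le\eta+o(1)$ along the indices with $\Delta_n>0$. Thus $\limsup d_n\le\eta$. Since $\eta$ is arbitrary, $w_n\to w^*$ by (1). □

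The next two theorems show that these restrictions are necessary. They are proved in Sect. 4.

**Theorem 2** *Let $\theta<0$, $0<\nu<\frac12$ and $0<\xi\le\tau$. Let $\alpha_i=1/(i+i_0)$, where $i_0$ is sufficiently large in terms of $\theta,\nu,\xi,\tau$, and let $\{\epsilon_i\}$ be a positive sequence.*

(i) *If $\inf_i i^{1/(2\nu)}\epsilon_i>0$, there are $f,\mathscr F,\mathcal C,w_0,w_1$ in Euclidean $\mathbb R^3$ for which $\{w_i\}$ converges to a solution different from $w^*$.*

(ii) *If $\inf_i i\log(i+1)\,\epsilon_i>0$, there are such data in Euclidean $\mathbb R^4$ for which $\{w_i\}$ has no limit.*

*In both cases (C1), (C2) and (H$_\nu$) hold, $\tau L=\beta/2$, $\mathcal C$ is a half-space, and $\mathscr F$ is the gradient of a convex function.*

**Theorem 3** *Let $\theta>1$, $1<p<2$ and $0<\xi\le\tau$. Let $\mathscr B=(\mathbb R^2,\|\cdot\|_p)$, $f=\frac12\|\cdot\|_p^2$ and $\alpha_i=1/(i+i_0)$, with $i_0$ sufficiently large. There are a half-plane $\mathcal C$, a constant operator $\mathscr F$, points $w_0,w_1$ and a summable sequence $\{\epsilon_i\}$ such that (C1)–(C3) hold and $\{w_i\}$ converges to a solution different from $w^*$.*

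Call $\theta$ *admissible* for a class of functions if $w_i\to w^*$ in Algorithm 1 whenever (C1)–(C3) hold, $f$ belongs to the class and $\{\alpha_i\}$ is nonincreasing.

**Corollary 1** *The admissible values of $\theta$ are exactly the following.*

| Class of functions $f$ | Admissible $\theta$ |
|---|---|
| All $f$ satisfying (C1) | $[0,1]$ |
| (H$_\nu$), for a fixed $\nu\in(0,\frac12)$ | $[0,1]$ |
| (H$_\nu$), for a fixed $\nu\in[\frac12,1)$ | $(-\infty,1]$ |
| (H$_1$) | $\mathbb R$ |
| Half the squared norm on $L_p$ spaces, for a fixed $p\in(1,2)$ | $(-\infty,1]$ |

*Proof* Condition (C3) implies $\epsilon_i^{2\nu}=o(\alpha_i)$ when $\nu\ge\frac12$. So Theorem 1 shows that the listed values are admissible.

For $\nu<\frac12$, Theorem 2(i) with $\epsilon_i=i^{-1/(2\nu)}$ excludes every $\theta<0$. Theorem 3 excludes every $\theta>1$ in the last row and, with $p=1+\nu$, in the first three rows. □

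**Remark 2** The condition on the cap in Theorem 1(b) is sharp as well. Let $\theta<0$, let $\epsilon_i=(i+2)^{-r}$ with $r>1$, and let $\alpha_i=1/(i+i_0)$ with $i_0$ large. By Theorems 1(b) and 2(i), convergence to $w^*$ is guaranteed under (C1), (C2) and (H$_\nu$) if and only if $2\nu r>1$. For the value $r=1.1$ used by Wu et al. (2023), this means $\nu>5/11$.

## 4 Counterexamples

The first example needs a lemma that allows the gradient of a homogeneous convex function to be perturbed along finitely many rays.

**Lemma 4** *Let $Q$ be a convex, positively $2$-homogeneous function on $\mathbb R^3$ with $M$-Lipschitz gradient. Let $R_1,\dots,R_4$ be points whose gradients $G_j=\nabla Q(R_j)$ are pairwise linearly independent. Let $\Omega$ be a closed cone such that $\langle G_j,U\rangle<0$ for all $j$ and all $U\in\Omega\setminus\{0\}$.*

*Then there is $\eta>0$ with the following property. Suppose that $\Gamma_j,Y_j:[0,\bar a]\to\mathbb R^3$ are Lipschitz, vanish at $0$, and satisfy*
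$$\|\Gamma_j'-R_j\|\le\eta,\qquad\|Y_j'-G_j\|\le\eta\quad\text{a.e.}$$
*Then there is a convex function $\widetilde Q$ with $2M$-Lipschitz gradient such that $\nabla\widetilde Q=0$ on $\Omega$ and $\nabla\widetilde Q(\Gamma_j(a))=Y_j(a)$ for all $j$ and $a$.*

*Proof* At $\Gamma_j(a)$ prescribe the gradient $G=Y_j(a)$ and the value $\varphi=\int_0^a\langle Y_j,\Gamma_j'\rangle$. On $\Omega$ prescribe $G=0$ and $\varphi=0$. By Lemma 1, it suffices to prove that
$$\Theta(U,V):=\varphi(U)-\varphi(V)-\langle G(V),U-V\rangle-\frac{\|G(U)-G(V)\|^2}{4M}\ge0$$
for all pairs of data. These inequalities also force the data to agree at coinciding points.

For $\eta=0$ the data on the curves are those of $Q$. In that case Lemma 1 gives $\Theta\ge\|G(U)-G(V)\|^2/(4M)$ on the curves.

Let $U=\Gamma_j(a)$ and $V=\Gamma_l(b)$ with $j\ne l$. By linear independence, the bound for $\eta=0$ is at least $c(a+b)^2$. The perturbation changes $\Theta$ by $O(\eta)(a+b)^2$.

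If $j=l$, the bound for $\eta=0$ is at least $c(a-b)^2$. The formula
$$\Theta=\int_b^a\langle Y_j(s)-Y_j(b),\Gamma_j'(s)\rangle\,ds-\frac{\|Y_j(a)-Y_j(b)\|^2}{4M}$$
shows that the perturbation changes $\Theta$ by $O(\eta)(a-b)^2$. So $\Theta\ge0$ on the curves when $\eta$ is small.

Finally, let $U\in\Omega$ and $V=\Gamma_j(a)$. Then
$$\Theta(V,U)=\Theta(V,0),\qquad\Theta(U,V)=\Theta(0,V)-\langle Y_j(a),U\rangle.$$
Both are nonnegative for small $\eta$, since then $\langle Y_j(a),U\rangle\le0$. On $\Omega\times\Omega$ we have $\Theta=0$. □

### Example 1 (proof of Theorem 2)

The idea is as follows. The gradients $\nabla f(w_i)$ oscillate with amplitude $\sqrt{\alpha_i}$ inside a cone on which $\nabla f^*$ is very small. The iterates hardly move, so the cap is inactive. Extrapolation leaves the cone and displaces $x_i$ by an amount of order $\sqrt{\alpha_i}$. This displacement sustains the oscillation, and its second-order effect is large enough to cancel the pull of the anchor. We prescribe the orbit first and then construct $\mathscr F$ and $f$.

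Superscripts on vectors denote coordinates, $\hat z=(z^1,z^2,z^3)$ for $z\in\mathbb R^4$, and $\sigma\in\{-1,1\}$. Put
$$\lambda=-\theta,\qquad M=8+2(1+\lambda)^2,\qquad\beta=\frac1{2M+1},\qquad L=\frac\beta{2\tau},\qquad\ell=\frac L4.$$

*Step 1: a homogeneous model.* For small $\kappa>0$ let
$$k=2\kappa(1+\lambda),\qquad r=\frac k{\xi\ell},\qquad\mu=\frac{\kappa+r}\tau.$$
These numbers are $O(\kappa)$. Hence there is a positive $\gamma=O(\kappa)$ such that
$$\gamma\omega=\mu/\ell,\qquad\text{where }\ \omega:=\lambda-\gamma\kappa(1+2\lambda)>0.$$
Define
$$A_\sigma=(\sigma,-\sigma\gamma,-1-\lambda),\qquad B_\sigma=(0,\sigma,-k),\qquad Q(U)=\frac12\sum_\sigma\big(\langle A_\sigma,U\rangle_+^2+\langle B_\sigma,U\rangle_+^2\big),$$
$$P_\sigma=\big(\sigma(1+2\lambda),\,\sigma\kappa(1+2\lambda),\,1\big),\qquad R_\sigma=\big(0,\,\sigma(k+r),\,1\big),$$
$$\Omega=\big\{U:\ |U^1|\le(1+\tfrac\lambda2)U^3,\ \ |U^2|\le\tfrac32\kappa U^3\big\}.$$
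Fix $\kappa$ so small that $\gamma,k\le1$, $\gamma(k+r)<1$ and $3\gamma\kappa<\lambda$. Then $\nabla Q$ is $M$-Lipschitz.

We have $\langle A_\sigma,P_\sigma\rangle=\omega$ and $\langle B_\sigma,R_\sigma\rangle=r$. At each of the points $P_\sigma$ and $R_\sigma$, the other three linear forms in $Q$ are negative. Thus
$$\nabla Q(P_\sigma)=\omega A_\sigma,\qquad\nabla Q(R_\sigma)=rB_\sigma.$$
These four vectors are pairwise linearly independent, and all four forms are negative on $\Omega\setminus\{0\}$. So Lemma 4 applies to the points $P_{\pm1},R_{\pm1}$.

*Step 2: the orbit.* Let $a_i=(i+i_0)^{-1/2}$ and $\sigma_i=(-1)^i$ for $i\ge0$. Then $\alpha_i=a_i^2$ and $a_{i\pm1}=a_i^{\pm}$, where $a^\pm:=a(1\pm a^2)^{-1/2}$.

A number $\delta\in(0,\nu/4]$ will be chosen last. Constants in $O(\cdot)$ are independent of $i_0$ and $\delta$. Put
$$h(a)=0\ \text{ in case (i)},\qquad h(a)=\delta a_1\sin(\log\log a^{-2})\ \text{ in case (ii)}.$$
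In case (i) all fourth coordinates below vanish and are to be omitted. In both cases $h^{(j)}(a)=O(a_1a^{-j})$ on $(0,a_0]$ for $0\le j\le3$.

Define $U_\sigma(a)=(\sigma a,\sigma\kappa a,a,h(a))$ and $u_i=U_{\sigma_i}(a_i)$. For $0<a\le a_1$ let
$$X_\sigma(a)=(1+\lambda)U_\sigma(a)-\lambda U_{-\sigma}(a^-),\qquad S_\sigma(a)=\frac{U_{-\sigma}(a^+)-a^2u_1}{1-a^2}.$$
By construction,
$$X_{\sigma_i}(a_i)=u_i+\theta(u_{i-1}-u_i),\qquad u_{i+1}=\alpha_iu_1+(1-\alpha_i)S_{\sigma_i}(a_i).\tag{13}$$
We have $\hat S_\sigma(a)=a\big((-\sigma,-\sigma\kappa,1)+O(a_1^2)\big)$. So, for large $i_0$, the points $\hat u_i$ and $\hat S_\sigma(a)$ lie in $\Omega$. They also lie in the plane $U^2=\kappa U^1$.

Since $a^\pm-a$ is $a^3$ times a smooth function, the bounds on $h$ give
$$X_\sigma(a)-S_\sigma(a)=\big(2\sigma(1+\lambda)a,\ \sigma ka,\ 0,\ 0\big)+E_\sigma(a),\qquad E_\sigma^{(j)}(a)=O(a_1a^{2-j}),\quad j=0,1,2.\tag{14}$$

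*Step 3: the operator.* Define $m_\sigma(a)\in\mathbb R$ and $b_\sigma(a)\in\mathbb R^2$ by requiring that $\xi(m_\sigma,-b_\sigma)$ be the last three coordinates of $X_\sigma-S_\sigma$. By (14),
$$m_\sigma'=\sigma k/\xi+O(a_1^2),\qquad m_\sigma''=O(a_1),\qquad b_\sigma^{(j)}=O(a_1a^{2-j})\quad(j\le2).$$
Hence the formula $g(m_\sigma(a))=b_\sigma(a)$, with $g(0)=0$, defines an $\mathbb R^2$-valued $C^1$ function on an interval around $0$. Extend it to $\mathbb R$ with constant derivative beyond each endpoint. Then
$$g'(0)=0,\qquad\operatorname{Lip}(g')=O(a_1),\qquad\sup\|g'\|=O(a_1^2).\tag{15}$$

For $m\in\mathbb R$ and $\zeta\in\mathbb R^2$ with $\|\zeta\|\le1$, put $y(m,\zeta)=m/\ell+\langle g'(m),\zeta\rangle$. We claim that there is a convex function $\Phi$ on $\mathbb R\times\mathbb R^2$, with $L$-Lipschitz gradient, such that
$$\nabla\Phi\big(y(m,\zeta),\zeta\big)=\big(m,-g(m)\big).\tag{16}$$

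To see this, consider the affine functions
$$\psi_m(y,\zeta)=my-\langle g(m),\zeta\rangle-\frac{m^2}{2\ell}.$$
At $z=(y(m,\zeta),\zeta)$ prescribe the value and the gradient of $\psi_m$. For large $i_0$, (15) shows that $\|g'\|\le1$ and that $n\mapsto\psi_n(z)$ is $\frac1{2\ell}$-strongly concave. Its derivative vanishes at $n=m$. Therefore
$$\psi_m(z)-\psi_n(z)\ge\frac{(m-n)^2}{4\ell}\ge\frac{\|(m,-g(m))-(n,-g(n))\|^2}{2L}.$$
This is the condition of Lemma 1, and the claim follows.

Set
$$\mathcal C=\{z:z^1\ge0\},\qquad\mathscr Fz=\big(1,\nabla\Phi(z^2,z^3,z^4)\big).$$
Then $\mathscr F$ is the $L$-Lipschitz gradient of a convex function. By (16) with $m=0$, every point $(0,0,\zeta)$ with $\|\zeta\|\le1$ belongs to $\mathcal S$. So (C2) holds.

*Step 4: the function $f$.* Write $\bar m=-\sigma\mu a$, and define successively
$$x_\sigma(a)=\big(\sigma\omega a,\ y(\bar m,\zeta),\ \zeta\big),\qquad\zeta=\big(-(1+\lambda)\omega a,\ X^4_\sigma(a)\big),$$
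$$Z_\sigma(a)=\big(0,\ X_\sigma^2(a)-\tau\bar m,\ (X_\sigma^3(a),X_\sigma^4(a))+\tau g(\bar m)\big),$$
$$t_\sigma(a)=\big(0,\ y(m_\sigma(a),\tilde\zeta),\ \tilde\zeta\big),\qquad\tilde\zeta=\big(-rka,\ Z^4_\sigma(a)\big).$$
The vectors $\zeta,\tilde\zeta$ are $O(a_1)$, and their derivatives are $O(a_1/a)$. In particular (16) applies, and it gives
$$X_\sigma-\tau\mathscr Fx_\sigma-Z_\sigma=(X^1_\sigma-\tau,0,0,0),\qquad X_\sigma-\xi\mathscr Ft_\sigma-S_\sigma=(X^1_\sigma-S^1_\sigma-\xi,0,0,0).\tag{17}$$
For large $i_0$, both first coordinates in (17) are negative.

The curves $\hat X_\sigma,\hat x_\sigma,\hat Z_\sigma,\hat t_\sigma$ are locally Lipschitz and tend to $0$ as $a\downarrow0$. Our constants satisfy
$$\mu/\ell=\gamma\omega,\qquad\kappa(1+2\lambda)+\tau\mu=k+r,\qquad k/(\xi\ell)=r.$$
Together with (14) and (15), this gives, almost everywhere,
$$\hat X_\sigma'=P_\sigma+O(a_1^2),\quad\hat x_\sigma'=\omega A_\sigma+O(a_1^2),\quad\hat Z_\sigma'=R_\sigma+O(a_1^2),\quad\hat t_\sigma'=rB_\sigma+O(a_1^2).\tag{18}$$

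Let $\Lambda U=(\kappa U^1-U^2,U^2,U^3)$. This map is invertible and has norm at most $2$. Put
$$H(U)=\delta\int_0^{\|\Lambda U\|}\min\{s^{1/\nu},s\}\,ds.$$
The function $H$ is convex and $C^1$. Off the ellipsoid $\|\Lambda U\|=1$,
$$c\delta\min\{\|U\|^{1/\nu-1},1\}\,I\preceq\nabla^2H(U)\preceq\min\{(2\|U\|)^{1/\nu-1},1\}\,I.\tag{19}$$
Moreover, $\|\nabla H(U)\|\le K\delta\|U\|^{1/\nu}$, and $\partial_1H=0$ on the plane $U^2=\kappa U^1$.

By (18) and (19), for large $i_0$ and uniformly in $\delta$, Lemma 4 applies to the four pairs of curves
$$\big(\hat X_\sigma,\ \hat x_\sigma-\nabla H(\hat X_\sigma)\big),\qquad\big(\hat Z_\sigma,\ \hat t_\sigma-\nabla H(\hat Z_\sigma)\big).$$
Fix such an $i_0$, and let $\widetilde Q$ be the function given by the lemma. Define $f$ as the conjugate of
$$f^*(U)=H(\hat U)+\widetilde Q(\hat U)+\tfrac12(U^4)^2.$$

The gradient of $f^*$ is $(2M+1)$-Lipschitz, so $f$ is $\beta$-strongly convex. At least half of any segment $[U,V]$ lies at distance at least $\|U-V\|/4$ from the origin. Hence (19) implies
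$$\langle\nabla f^*(U)-\nabla f^*(V),U-V\rangle\ge c\delta\min\{\|U-V\|^{1+1/\nu},\|U-V\|^2\}.$$
Thus $\nabla f^*$ is a bijection. Its inverse satisfies
$$\|\nabla f(x)-\nabla f(y)\|\le K_\delta\max\{\|x-y\|^\nu,\|x-y\|\}.$$
So (C1) and (H$_\nu$) hold.

*Step 5: the algorithm follows the orbit.* By construction, $\nabla f^*(X_\sigma)=x_\sigma$ and $\nabla f^*(Z_\sigma)=t_\sigma$. The point $\nabla f^*(S_\sigma)$ has first coordinate $0$, because $\hat S_\sigma$ lies in $\Omega$ and in the plane $U^2=\kappa U^1$. Put
$$w_i=\nabla f^*(u_i)=\big(\nabla H(\hat u_i),h(a_i)\big),\qquad i\ge0.$$
For $i\ge1$,
$$\|\hat w_i-\hat w_{i-1}\|\le K\delta\,i^{-1/(2\nu)},\qquad|h(a_i)-h(a_{i-1})|\le\frac{\delta}{i\log(i+1)}.$$
Recall that $h=0$ in case (i) and that $1/(2\nu)>1$. In either case we can therefore choose $\delta$ so that $\lambda\|w_i-w_{i-1}\|\le\epsilon_i$ for all $i$.

Suppose that Algorithm 1 has reached $w_{i-1},w_i$. Then $\theta_i=\theta$, and (13) gives $x_i=x_{\sigma_i}(a_i)$. By (5) and the first identity in (17), $t_i=t_{\sigma_i}(a_i)$ and $T_i=\mathcal C$. By (5) and the second identity, $\nabla f(s_i)=S_{\sigma_i}(a_i)$. By (13), the next iterate is $w_{i+1}$.

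Thus the algorithm started from $w_0,w_1$ generates $\{w_i\}$. The stopping test is never met, since $x_i^1\ne0=t_i^1$ and $\mathscr F$ has no zeros.

In case (i), $w_i\to0\in\mathcal S$ and $\nabla f(0)=0$. The point $z=(0,0,1)$ lies in $\mathcal S$, and
$$\langle\nabla f(w_1)-\nabla f(0),z\rangle=a_1>0.$$
By (5), $0\ne w^*$.

In case (ii), $w_i^4=\delta a_1\sin(\log\log(i+i_0))$, which has no limit. □

### Example 2 (proof of Theorem 3)

Here the inertial weights alternate around $1$, so that the inertial term undoes the pull of the anchor.

Let $q=p/(p-1)>2$, $\mathcal C=\{z:z^1\ge1\}$ and $\mathscr F\equiv(b,0)$, where $b>0$ will be chosen below. Then $\mathcal S$ is the line $z^1=1$, and $L>0$ may be taken arbitrarily small. We have
$$\nabla f(1,\zeta)=\|(1,\zeta)\|_p^{2-p}\big(1,\ |\zeta|^{p-1}\operatorname{sgn}\zeta\big).$$
So for each $v\in\mathbb R$ there is a unique $z(v)\in\mathcal S$ whose gradient has the form $(N(v),v)$. Moreover, $N\ge1$, and $N(v)=1+O(|v|^q)$ as $v\to0$.

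Put $v_i=0$ for even $i\ge0$ and $v_i=-\alpha_i$ for odd $i$. For $i\ge1$ let
$$V_i=\frac{v_{i+1}-\alpha_iv_1}{1-\alpha_i},\qquad\vartheta_i=\begin{cases}1+\dfrac{\alpha_1}{1-\alpha_i},&i\text{ odd},\\[2mm]\dfrac{\alpha_{i+1}-\alpha_1\alpha_i}{(1-\alpha_i)\alpha_{i-1}},&i\text{ even}.\end{cases}$$
Direct substitution gives $v_i+\vartheta_i(v_{i-1}-v_i)=V_i$. As $i_0\to\infty$, $\vartheta_i\to1$ uniformly in $i$. We may thus assume that $0<\vartheta_i\le\theta$.

For a parameter $n\in[1,2]$ define
$$n_0=n_1=n,\qquad n_{i+1}=\alpha_in+(1-\alpha_i)N(V_i),$$
$$w_i=\nabla f^*(n_i,v_i),\qquad\epsilon_i=\vartheta_i\|w_i-w_{i-1}\|>0.$$
The numbers $\bar n_i=n_i+\vartheta_i(n_{i-1}-n_i)$ are bounded. Choose $b$ with $\xi b>\sup|\bar n_i|$.

At the pair $w_{i-1},w_i$, Algorithm 1 selects $\theta_i=\vartheta_i$, so $\nabla f(x_i)=(\bar n_i,V_i)$. By (5), $T_i=\mathcal C$ and $t_i=s_i=z(V_i)$. Hence the next iterate is $w_{i+1}$.

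Each $\bar n_i$ is an affine function of $n$ with positive slope. For $n$ outside a countable set we therefore have $\bar n_i\ne N(V_i)$ for all $i$, and the stopping test is never met.

It remains to check (C3). Since $V_i=O(1/i)$ and $q>2$, we have $n_i\to1$ and $n_i-n_{i-1}=O(i^{-2})$. For $n'$ near $1$,
$$\nabla f^*(n',v)=(n',0)+O(|v|^{q-1}).$$
Hence $\epsilon_i=O(i^{-2}+i^{-(q-1)})$, which is summable and is $o(\alpha_i)$.

Finally, $w_i\to(1,0)=z(0)$, whereas $w^*=z(v_1)\neq z(0)$ by (5). □

## 5 Conclusions

Under the hypotheses of Wu et al. (2023) and with nonincreasing anchoring weights, the inertial range $(0,\frac12)$ can be enlarged to $[0,1]$ and no further. Within the Hölder classes (H$_\nu$), forward inertia is admissible exactly when $\nu\ge\frac12$, and backward parameters larger than $1$ are admissible exactly when $\nu=1$. Forward inertia can fail for every pair of step sizes $\xi\le\tau$, even in smooth convex minimization in dimensions three and four.

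Three points are not settled here. At $\theta=1$ we assumed $\sum\min\{\alpha_i,\alpha_{i+1}\}=\infty$, and we did not classify more irregular weights. For $\theta>1$ we showed that the limit can be wrong, but not that it can fail to exist. Our examples use $\alpha_i=1/(i+i_0)$ with large $i_0$, so they do not cover the particular choice $\alpha_i=1/(i+1)$.

## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Azagra D, Mudarra C (2017) An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J Math Anal Appl 446:1167–1182

Azagra D, Le Gruyer E, Mudarra C (2018) Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J Funct Anal 274:3003–3032

Censor Y, Gibali A, Reich S (2011) The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 148:318–335

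Dragomir RA, Taylor AB, d'Aspremont A, Bolte J (2022) Optimal complexity and certification of Bregman first-order methods. Math Program 194:41–83

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekon Mat Metody 12:747–756

Kraikaew R, Saejung S (2014) Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J Optim Theory Appl 163:399–412

Maingé PE (2007) Inertial iterative process for fixed points of certain quasi-nonexpansive mappings. Set-Valued Anal 15:67–79

Mukkamala MC, Ochs P, Pock T, Sabach S (2020) Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization. SIAM J Math Data Sci 2:658–682

Reich S, Sabach S (2009) A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces. J Nonlinear Convex Anal 10:471–485

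Reich S, Tuyen TM, Sunthrayuth P, Cholamjiak P (2021) Two new inertial algorithms for solving variational inequalities in reflexive Banach spaces. Numer Funct Anal Optim 42:1954–1984

Taylor AB, Hendrickx JM, Glineur F (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math Program 161:307–345

Thong DV, Hieu DV (2018) Modified subgradient extragradient method for variational inequality problems. Numer Algorithms 79:597–610

Wu H, Xie Z, Li M (2023) An improved subgradient extragradient method with two different parameters for solving variational inequalities in reflexive Banach spaces. Comput Appl Math 42:254

Xu ZB, Roach GF (1991) Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J Math Anal Appl 157:189–210
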